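# Over-the-Air Clustered Aggregation With Few Transmit Antennas: Limits of Linear Precoding and Nagata's Conjecture

Claude

*Autonomous unpublished manuscript*

***Abstract*—Over-the-air clustered federated learning requires a server to recover $K$ sums, one per cluster, from a shared MIMO channel. The AirCluster scheme of Sami and Güler delivers at most $N_T$ summed coordinates per channel use, where $N_T$ is the number of antennas per user. We study how far this can be improved with $N_R>N_T$ receive antennas. We assume $n$ users per cluster, a generic channel that is known and constant, and complex-linear processing over arbitrarily many channel uses. For fixed antenna numbers, the optimal zero-forcing rate is $N_T(1+\Theta(n^{-1/m}))$ with $m=N_T(N_R-N_T)$, uniformly in $K\ge2$. Above our upper bound, every linear scheme has an error floor that no power or block length removes. For single-antenna users, we find the exact zero-forcing rate with two receive antennas and any $K$, and with three receive antennas and two clusters. The latter is $2\alpha_n/(2\alpha_n-1)$, where $\alpha_n$ is the Waldschmidt constant of $n$ generic points in the plane, the subject of Nagata's conjecture. Finally, for every integer $q\ge1$, a network of $N$ single-antenna users with at least $qN^{1/q}$ receive antennas has optimal rate at least $K^{1/q}/q$.**

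***Index Terms*—Over-the-air computation, clustered federated learning, interference alignment, determinantal representations.**

## I. Introduction

Clustered federated learning (FL) trains a separate model for each group of users with similar data. In every round, the server needs the sum of the updates within each group. A wireless channel adds transmitted signals at no cost, but it does not keep the groups apart.

Sami and Güler [1] resolve this with AirCluster. Each user sketches its gradient down to $b$ coordinates and inverts its MIMO channel, so that the $K$ clusters arrive on disjoint sets of receive antennas. Their Theorem 1 shows that this design needs $N_T\ge N_R\ge Kb$. Its extension to $s$ channel uses therefore delivers $Kb/s\le N_T$ summed coordinates per use, which is also what serving the clusters one at a time delivers.

This requirement is derived for one design, and it places the antennas at the users. A server can usually carry many more antennas than a device. It is thus natural to ask whether surplus receive antennas can replace transmit antennas.

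We answer this question for linear schemes under the block-fading model of [1], with perfect channel knowledge and $N_T<N_R$. The channel of each user defines a point in a space of dimension $m=N_T(N_R-N_T)$. The possible gain is governed by the polynomials that vanish on the $n$ points of a cluster. Our contributions, which hold for almost every channel, are as follows:

1) We prove a lower bound on the error of every linear scheme, together with a construction of matching order. For fixed $N_T$ and $N_R$, the best relative gain of a zero-forcing scheme over the rate $N_T$ is $\Theta(n^{-1/m})$.
2) For single-antenna users, we determine the zero-forcing rate region when $N_R=3$ and $K=2$, and the optimal rate when $N_R=2$ and $K$ is arbitrary. For nonsquare $n\ge10$, the statement that the three-antenna rate equals $2\sqrt n/(2\sqrt n-1)$ is equivalent to Nagata's conjecture for $n$ points.
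3) We show that single-antenna users can obtain a gain that grows without bound in $K$, with a number of receive antennas that is an arbitrarily small power of the number of users.

The constructions use long blocks, and we do not bound their noise amplification.

## II. Related Work

*Multi-Cluster Over-the-Air Computation:* Alignment has been used to compute sums at separate receivers, for two MIMO cells in [2] and for time-varying channels in [3]. Reference [4] finds the degrees of freedom when two receivers want the same sum from two transmitters. We consider one receiver, a constant channel, and many users per sum.

*Compound Broadcast and Multigroup Multicast:* When $N_T=1$, transposing a zero-forcing aggregation scheme gives a linear scheme for the compound broadcast channel with $N_R$ antennas and $n$ states per user, and conversely. For $K=2$ and $n\ge N_R$, Weingarten, Shamai and Kramer [5] achieve
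$$\frac{2n}{2n-N_R+1}\tag{1}$$
and conjecture that this is optimal. Gou, Jafar and Wang [6] disprove the conjecture with a real-linear scheme for $N_R=2$ and $n=3$. For many states they turn to nonlinear lattice alignment, as does Maddah-Ali [7]. Rate splitting for the equivalent multicast problem is studied in [8].

To our knowledge, (1) is the best previous complex-linear rate for two clusters, and its gain is of order $1/n$. We show that it is optimal among complex-linear zero-forcing schemes for $N_R=2$. For $N_R\ge3$ the correct order is the larger $n^{-1/(N_R-1)}$.

*Algebraic Tools:* We use two known constructions and include their proofs. They are the linearization of forms by generalized Clifford algebras [9], [10], and determinantal representations of singular plane curves [11]. The monomial count in Theorem 1 resembles the one that Cadambe and Jafar [12] use for achievability. Proposition 1 is a transcendence-degree argument in the manner of [13].

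*Organization:* Section III states the problem, and Section IV describes the basic scheme. Section V presents the results, Section VI gives examples, and Section VII concludes.

*Notation:* $\otimes$ is the Kronecker product and $\mathbf e_k$ is a standard basis vector. A *pencil* is a square matrix whose entries are affine functions of $\mathbf z$. A polynomial has *multiplicity* at least $\mu$ at a point if all its derivatives of order below $\mu$ vanish there.

## III. Problem Formulation

There are $K\ge2$ clusters $\mathcal C_1,\dots,\mathcal C_K$ of $n$ users each, and $N=Kn$. User $i$ holds a sketch $\mathbf x_i\in\mathbb C^b$. Its channel $\mathbf H_i\in\mathbb C^{N_R\times N_T}$ is constant over the $s$ channel uses of a round. All channel entries are i.i.d. complex Gaussian. The channels and cluster memberships are known to everyone.

A *linear scheme* consists of precoders $\mathbf V_i\in\mathbb C^{sN_T\times b}$ and a decoder $\mathbf U\in\mathbb C^{sN_R\times Kb}$. The server receives
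$$\mathbf y=\sum_i(\mathbf I_s\otimes\mathbf H_i)\mathbf V_i\mathbf x_i+\boldsymbol\nu,$$
where $\boldsymbol\nu$ is noise, and it estimates the $K$ stacked cluster sums by $\mathbf U^H\mathbf y$. With $\mathbf A_k=\mathbf e_k\otimes\mathbf I_b$, define
$$\mathbf E_i=\mathbf U^H(\mathbf I_s\otimes\mathbf H_i)\mathbf V_i-\mathbf A_k\quad(i\in\mathcal C_k),\qquad \mathcal E=\frac1{Nb}\sum_i\|\mathbf E_i\|_F^2 .$$
For uncorrelated sketches with identity covariance, $\mathcal E$ is the normalized mean squared error without noise.

The scheme is *zero-forcing* if $\mathcal E=0$. This is the property that AirCluster imposes in [1, (26)–(27)]. A zero-forcing scheme can be rescaled to meet any power constraint, and its only error is then zero-mean noise. The *rate* of a scheme is $R=Kb/s$. We write $R^*$ for the supremum of the zero-forcing rates over all $b$ and $s$.

Time division achieves $\min(N_T,N_R)$. Zero-forcing requires $\mathbf U$ to have rank $Kb$, so $R^*\le N_R$. Hence AirCluster's rate $N_R$ is optimal when $N_T\ge N_R$, and **we assume $N_T<N_R$ from now on**.

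*Main Problem:*

- By how much can $R^*$ exceed $N_T$?

*Channel Points:* The top $N_T\times N_T$ block of $\mathbf H_i$ is almost surely invertible and can be absorbed into $\mathbf V_i$. We may thus take $\mathbf H_i=\left[\begin{smallmatrix}\mathbf I\\ \mathbf Z_i\end{smallmatrix}\right]$. We list the entries of $\mathbf Z_i$ as a point
$$\mathbf z_i\in\mathbb C^m,\qquad m=N_T(N_R-N_T).$$
Almost surely, the $Nm$ coordinates of these points are algebraically independent over $\mathbb Q$. We call such a channel *generic*, and all results below are for generic channels. We use two consequences.

- **(G1)** A matrix whose entries are polynomials over $\mathbb Q$ in the points has its largest possible rank at generic points. In particular, a matrix that evaluates distinct monomials at generic points has full rank.
- **(G2)** Suppose that a nonzero polynomial of degree at most $e$ has multiplicity at least $\mu$ at all points of one cluster. These conditions are linear, so the polynomial can be chosen with coefficients in the field generated by those points. It is then nonzero at every point of the other clusters.

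## IV. Determinantal Precoding

We describe a scheme for two clusters, allowing different sketch lengths $b_1,b_2$. Each cluster is given a virtual block of time slots, as in time division. A user fills the other cluster's block with a signal that the other cluster's decoder cannot see. It chooses this signal so that the two blocks satisfy $t$ fixed parity checks, and $t$ slots then need not be sent.

The scheme needs an integer $t\ge1$ and pencils $\mathbf M_1,\mathbf M_2$ of sizes $r_1,r_2$ such that, for $k=1,2$,
$$\mathbf M_k(\mathbf z_i)\text{ is invertible for }i\in\mathcal C_k,\qquad \dim\ker\mathbf M_k(\mathbf z_i)\ge N_Tt\ \text{ for }i\in\mathcal C_{3-k}.\tag{2}$$

*Virtual Blocks:* Write $\mathbf M_k(\mathbf z)=\mathbf M_{k,0}+\sum_{a,e}Z_{ae}\mathbf M_{k,ae}$. The block of cluster $k$ is a matrix $\mathbf S\in\mathbb C^{N_T\times N_Tr_k}$. Cut its row $c$ into $N_T$ pieces $\mathbf s_{ce}\in\mathbb C^{r_k}$. Let $\Psi_k(\mathbf z)$ be the linear map that sends $\mathbf S$ to the vectors
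$$\mathbf s_{ce}\ \ (c\ne e),\qquad \mathbf s_{cc}-\mathbf s_{11}\ \ (c>1),\qquad \mathbf M_{k,0}\mathbf s_{11}+\sum_{a,e}\mathbf M_{k,ae}\sum_cZ_{ac}\mathbf s_{ce}.\tag{3}$$
Its domain and target both have dimension $b_k=N_T^2r_k$, and
$$\ker\Psi_k(\mathbf z)=\{\mathbf I_{N_T}\otimes\mathbf w^T:\ \mathbf M_k(\mathbf z)\mathbf w=\mathbf 0\}.$$
Hence $\Psi_k(\mathbf z_i)$ is invertible for $i\in\mathcal C_k$. When $N_T=1$, the map $\Psi_k$ is simply $\mathbf M_k$.

*Precoder Design:* As $\boldsymbol\Lambda_k$ ranges over $\mathbb C^{N_Tr_k\times t}$, the map $\mathbf w\mapsto(\mathbf I\otimes\mathbf w^T)\boldsymbol\Lambda_k$ ranges over all linear maps $\mathbb C^{r_k}\to\mathbb C^{N_T\times t}$. By (2), a general choice of $\boldsymbol\Lambda_k$ makes this map surjective on $\ker\mathbf M_k(\mathbf z_i)$ for every $i\in\mathcal C_{3-k}$. Fix such choices. The matrix $\left[\begin{smallmatrix}\boldsymbol\Lambda_1\\ \boldsymbol\Lambda_2\end{smallmatrix}\right]$ then has rank $t$. Let the $s=N_T(r_1+r_2)-t$ rows of $\boldsymbol\Pi$ be a basis of its left null space.

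A user $i\in\mathcal C_1$ sets $\mathbf S_{i1}=\Psi_1(\mathbf z_i)^{-1}\mathbf x_i$. It then chooses $\mathbf S_{i2}\in\ker\Psi_2(\mathbf z_i)$, linearly in $\mathbf x_i$, so that
$$\mathbf S_{i1}\boldsymbol\Lambda_1+\mathbf S_{i2}\boldsymbol\Lambda_2=\mathbf 0 .$$
It follows that $[\mathbf S_{i1}\ \mathbf S_{i2}]=\mathbf X_i\boldsymbol\Pi$ for a unique $\mathbf X_i\in\mathbb C^{N_T\times s}$. The user transmits the $s$ columns of $\mathbf X_i$. Users in $\mathcal C_2$ act symmetrically.

*Decoder Design:* Apart from noise, the server observes $\sum_i\mathbf X_i$ and $\sum_i\mathbf Z_i\mathbf X_i$. Multiplying by $\boldsymbol\Pi$ gives $\sum_i\mathbf S_{ik}$ and $\sum_i\mathbf Z_i\mathbf S_{ik}$ for both $k$. The vectors in (3) are a fixed linear function of the pair $(\mathbf S,\mathbf Z\mathbf S)$. Applying that function yields
$$\sum_i\Psi_k(\mathbf z_i)\mathbf S_{ik}=\sum_{i\in\mathcal C_k}\mathbf x_i .$$
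This proves the following lemma.

**Lemma 1:** *Under (2), there is a two-cluster zero-forcing scheme with $b_k=N_T^2r_k$ and $s=N_T(r_1+r_2)-t$.*

## V. Performance Analysis

Let $D$ be the least integer with $\binom{m+D}{m}>n$. By (G1), this is the least degree of a nonzero polynomial that vanishes on a cluster. It satisfies
$$(m!\,n)^{1/m}-m<D\le(m!\,n)^{1/m}.\tag{4}$$

The converses start from the $Kb\times sN_T$ matrix
$$\mathbf P(\mathbf z)=\mathbf U^H\left(\mathbf I_s\otimes\left[\begin{smallmatrix}\mathbf I\\ \mathbf Z\end{smallmatrix}\right]\right),$$
which is affine in $\mathbf z$. Call a row vector of polynomials $\mathbf u(\mathbf z)$ a *null vector* if $\mathbf u(\mathbf z)\mathbf P(\mathbf z)\equiv\mathbf 0$. Since $\mathbf P(\mathbf z_i)\mathbf V_i=\mathbf A_k+\mathbf E_i$, every null vector satisfies
$$\mathbf u(\mathbf z_i)\mathbf A_k=-\mathbf u(\mathbf z_i)\mathbf E_i\qquad(i\in\mathcal C_k).\tag{5}$$
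In a zero-forcing scheme, the $k$th block of a null vector therefore vanishes on cluster $k$.

**Theorem 1 (Error Floor):** *For a generic channel there is $\kappa>0$, independent of $b$, $s$ and the transmit power, such that every linear scheme of rate $R$ has*
$$\mathcal E\ \ge\ \kappa\left(1-\frac{N_T}{R}\Big(1+\frac mD\Big)\right).$$

*Proof:* Let $\boldsymbol\phi(\mathbf z)$ be the row vector of the $J=\binom{m+D-1}{m}\le n$ monomials of degree below $D$. Put $\boldsymbol\phi_i=\boldsymbol\phi(\mathbf z_i)/\|\boldsymbol\phi(\mathbf z_i)\|$ and
$$\kappa=\frac Jn\,\min_k\lambda_{\min}\Big(\sum_{i\in\mathcal C_k}\boldsymbol\phi_i^H\boldsymbol\phi_i\Big).$$
By (G1), $\kappa>0$.

Let $\mathcal N$ be the space of matrices $\mathbf C\in\mathbb C^{J\times Kb}$ for which $\boldsymbol\phi(\mathbf z)\mathbf C$ is a null vector. The product $\boldsymbol\phi\mathbf C\mathbf P$ has $sN_T$ entries of degree at most $D$. Each entry has $\binom{m+D}{m}=J(1+m/D)$ coefficients, so
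$$\dim\mathcal N\ge J\big(Kb-sN_T(1+m/D)\big).\tag{6}$$
For $\mathbf C\in\mathcal N$, identity (5) gives
$$\frac{\kappa n}{J}\|\mathbf C\|_F^2\le\sum_k\sum_{i\in\mathcal C_k}\|\boldsymbol\phi_i\mathbf C\mathbf A_k\|^2=\sum_i\|\boldsymbol\phi_i\mathbf C\mathbf E_i\|^2 .$$
Sum this inequality over an orthonormal basis of $\mathcal N$. On all of $\mathbb C^{J\times Kb}$, the map $\mathbf C\mapsto\boldsymbol\phi_i\mathbf C\mathbf E_i$ has Hilbert–Schmidt norm $\|\mathbf E_i\|_F$. Hence
$$\frac{\kappa n}{J}\dim\mathcal N\le\sum_i\|\mathbf E_i\|_F^2=nKb\,\mathcal E,$$
and (6) completes the proof. □

The next theorem shows that this converse has the right order in $n$.

**Theorem 2 (Scaling Law):** *For $N_T<N_R$, $K\ge2$ and a generic channel,*
$$\frac1{2N_T^2D-1}\ \le\ \frac{R^*}{N_T}-1\ \le\ \frac mD .$$
*Thus $R^*=N_T(1+\Theta(n^{-1/m}))$, with constants that depend only on $N_T$ and $N_R$.*

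*Proof:* The upper bound is Theorem 1 with $\mathcal E=0$. The lower bound is proved in Appendix A. The order follows from (4). □

*Remark 1:* With fixed antennas and large clusters, the rate $N_T$ cannot be improved by a constant factor. The approach to this limit is slow, however. For $N_T=2$ and $N_R=8$, the gain decays as $n^{-1/12}$.

*Remark 2:* For real-linear schemes, with two real coordinates counted as one, Theorem 2 holds with $m$ replaced by $2m$ (also in the definition of $D$) and with $2N_T^2$ replaced by $8N_T^2$. Indeed, the real form of the channel has $2N_T$ inputs and is affine in $2m$ generic real parameters, each of which is one of its entries. The proofs of Theorem 1 and Lemma 1 apply over $\mathbb R$. Replacing a complex pencil by its real form doubles both its size and its nullity. The gain from the asymmetric signaling of [6] is therefore $\Theta(n^{-1/(2m)})$.

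*Exact Rates:* Let $r_n(\mu)$ be the least degree of a nonzero polynomial in two variables with multiplicity at least $\mu$ at each of $n$ generic points. By (G1), it does not depend on which generic points are used. It is subadditive in $\mu$, and the *Waldschmidt constant* is
$$\alpha_n=\inf_\mu\frac{r_n(\mu)}\mu=\lim_{\mu\to\infty}\frac{r_n(\mu)}\mu .$$
Clearly $\alpha_n\ge1$, and counting coefficients gives $\alpha_n\le\sqrt n$.

**Theorem 3 (Three Receive Antennas):** *Let $N_T=1$, $N_R=3$ and $K=2$, with cluster sizes $n_1,n_2$ and a generic channel. The closure of the set of zero-forcing rate pairs $(b_1/s,b_2/s)$ is*
$$\left\{(R_1,R_2)\ge0:\ R_1+R_2-1\le\min\Big(\frac{R_1}{\alpha_{n_2}},\frac{R_2}{\alpha_{n_1}}\Big)\right\}.\tag{7}$$
*In particular, if $n_1=n_2=n$, then $R^*=2\alpha_n/(2\alpha_n-1)$.*

*Proof:* See Appendix B. □

*Remark 3:* Nagata [14] conjectured that $r_n(\mu)>\mu\sqrt n$ for all $n\ge10$ and $\mu\ge1$, and proved this when $n$ is a square. Theorem 3 thus gives
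$$R^*=\frac{2\sqrt n}{2\sqrt n-1}\tag{8}$$
for square $n$. For nonsquare $n\ge10$, formula (8) is equivalent to the conjecture for $n$ points. A recent preprint [15] proves that the multiplicities of a plane curve of degree $r$ at $n\ge10$ very general points sum to less than $r\sqrt n$. By that result, (8) holds for all $n\ge9$, and the optimal rate is irrational for every nonsquare $n\ge10$. None of our theorems depends on [15].

**Theorem 4 (Two Receive Antennas):** *For $N_T=1$, $N_R=2$, $K\ge2$ and a generic channel,*
$$R^*=1+\frac1\tau,\qquad \tau=n-1+\Big\lceil\frac n{K-1}\Big\rceil .$$

*Proof:* See Appendix C. □

For $K=2$ this is the rate (1). For $K>n$ it equals the upper bound of Theorem 2, so that bound can be attained.

*Large Gains:* If $N_R$ grows slowly with the network, the improvement over AirCluster is unbounded.

**Theorem 5 (Many Clusters):** *Let $N_T=1$, let the channel be generic, and let $q\ge1$ be an integer with $\binom{N_R-1+q}{q}\ge N$. Then $R^*\ge K^{1/q}/q$. The condition holds whenever $N_R\ge qN^{1/q}$.*

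*Proof:* See Appendix D. □

*Remark 4:* With $q=2$, single-antenna users approach the rate $\sqrt K/2$ once $N_R\ge\sqrt{2N}$. Zero-forcing in one channel use would need $N_R>N-n$, since each decoder must be orthogonal to the channels of all other clusters. In the other direction, Theorem 2 shows that $R^*\ge2N_T$ requires $m\ge D$, and hence $m>\frac12\log_2n$.

Finally, any gain in large clusters needs many channel uses.

**Proposition 1:** *For a generic channel, every zero-forcing scheme with $R>N_T$ has $s^2\ge n/(KN_TN_R)$. In particular, if $n>KN_TN_R$, then every zero-forcing scheme with $s=1$ needs $N_T\ge Kb$.*

*Proof:* Let $\mathbb F$ be the field generated over $\mathbb Q$ by the $KbsN_R$ entries of $\mathbf U^H$. Since $\mathbf P$ has more rows than columns, it has a nonzero null vector with coefficients in $\mathbb F$. By (5), a nonzero polynomial over $\mathbb F$ vanishes at all $n$ points of some cluster. Each of these points adds at most $m-1$ to the transcendence degree over $\mathbb F$. Genericity gives $nm\le KbsN_R+n(m-1)$. Each $\mathbf V_i$ is injective, so $b\le sN_T$, and the claim follows. □

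## VI. Examples

Take $N_T=1$, $N_R=3$, $K=2$ and $n=5$. The five points of a cluster lie on a conic, which is the determinant of a $2\times2$ pencil. Lemma 1 with $t=1$ delivers two coordinates of each cluster sum in three channel uses. This rate of $4/3$ is optimal by Theorem 3, whereas (1) gives $5/4$.

The table uses the classical values of $\alpha_n$ [14], [16]. Theorem 3 strictly improves on (1) for every $n\ge5$, because $\alpha_n\le\sqrt n<n/2$.

| $n$ | 4 | 5 | 6 | 7 | 8 | 9 | 16 | 100 |
|---|---|---|---|---|---|---|---|---|
| $\alpha_n$ | 2 | 2 | 12/5 | 21/8 | 48/17 | 3 | 4 | 10 |
| Rate (1) | 4/3 | 5/4 | 6/5 | 7/6 | 8/7 | 9/8 | 16/15 | 100/99 |
| $R^*$ | 4/3 | 4/3 | 24/19 | 21/17 | 96/79 | 6/5 | 8/7 | 20/19 |

## VII. Conclusion and Future Directions

With a constant generic channel and fixed $N_T<N_R$, linear zero-forcing can exceed the rate $N_T$ by a fraction of order $n^{-1/(N_T(N_R-N_T))}$, and by no more. For single-antenna users, a slowly growing receive array gives a gain that is unbounded in the number of clusters.

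Several questions remain open. We do not know the exact rate in general, or whether logarithmically many receive antennas can double it. The construction for Theorem 2 may need blocks exponentially long in $n$, while Proposition 1 only requires length of order $\sqrt n$. Our converses concern the linear recovery of cluster sums. They do not cover nonlinear codes or coding across fading rounds, and they are not bounds on training time.

## Appendix A: Proof of Theorem 2

**Lemma 2** ([9], [10]): *For every polynomial $f$ of degree at most $D$, there is a pencil $\mathbf M$ with $\mathbf M^D=f\mathbf I$.*

*Proof:* Start from the $1\times1$ zero pencil and add one term of $f$ at a time. Suppose that $\mathbf M^D=f_0\mathbf I$. Write the next term as a product $g=\ell_1\cdots\ell_D$ of affine functions.

Let $\zeta=e^{2\pi\sqrt{-1}/D}$. Define $D\times D$ matrices by $\mathbf L\mathbf e_j=\ell_j\mathbf e_{j+1}$ and $\boldsymbol\Gamma\mathbf e_j=\zeta^j\mathbf e_j$, with indices modulo $D$. Then $\mathbf L^D=g\mathbf I$, $\boldsymbol\Gamma^D=\mathbf I$ and $\boldsymbol\Gamma\mathbf L=\zeta\mathbf L\boldsymbol\Gamma$.

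The two summands of $\mathbf M'=\mathbf M\otimes\boldsymbol\Gamma+\mathbf I\otimes\mathbf L$ therefore commute up to the factor $\zeta$. The Gaussian binomial coefficients $\binom Dj_\zeta$ vanish for $0<j<D$, so $\mathbf M'^D=(f_0+g)\mathbf I$. □

Consider two clusters. By the definition of $D$ and (G2), there are polynomials $f_1,f_2$ of degree at most $D$ such that $f_k$ vanishes on $\mathcal C_{3-k}$ and nowhere on $\mathcal C_k$. Lemma 2 gives pencils with $\mathbf M_k^D=f_k\mathbf I$. By taking direct sums of copies, we give them a common size $r$ divisible by $N_TD$.

On $\mathcal C_k$, the matrix $\mathbf M_k$ is invertible. On $\mathcal C_{3-k}$ its $D$th power is zero, so its nullity is at least $r/D$. Thus (2) holds with $t=r/(N_TD)$, and Lemma 1 gives the rate
$$\frac{2N_T^2r}{2N_Tr-r/(N_TD)}=N_T\Big(1+\frac1{2N_T^2D-1}\Big).$$
For $K>2$, serve the pairs $(1,2),(2,3),\dots,(K,1)$ in turn, with a common $r$. Every cluster is served twice, so the rate is unchanged. □

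## Appendix B: Proof of Theorem 3

*Converse:* Let $\delta=b_1+b_2-s$. If $\delta\le0$, there is nothing to prove. Otherwise both $b_k$ are positive, since $b_k\le s$. Let $\mathbf P_2(\mathbf z)$ consist of the $b_2$ rows of $\mathbf P(\mathbf z)$ that belong to cluster 2.

For $i\in\mathcal C_2$ we have $\mathbf P_2(\mathbf z_i)\mathbf V_i=\mathbf I$. Hence some $b_2\times b_2$ submatrix of $\mathbf P_2$ has a determinant $f\not\equiv0$, of degree at most $b_2$.

For $i\in\mathcal C_1$, the precoder $\mathbf V_i$ has rank $b_1$ and $\mathbf P_2(\mathbf z_i)\mathbf V_i=\mathbf 0$. The submatrix therefore has rank at most $s-b_1=b_2-\delta$ at $\mathbf z_i$. After constant column operations, $\delta$ of its columns vanish at $\mathbf z_i$, so $f$ has multiplicity at least $\delta$ there.

It follows that $b_2\ge\alpha_{n_1}\delta$. Symmetrically, $b_1\ge\alpha_{n_2}\delta$. Dividing by $s$ gives (7).

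*Achievability:* In two variables, multiplicity can be converted back into nullity without loss. The next lemma belongs to the theory developed in [11].

**Lemma 3:** *Let $f\in\mathbb C[z_1,z_2]$ have degree $r\ge1$. There is a pencil of size $r$ whose determinant is a nonzero constant multiple of $f$, and whose nullity at every point is at least the multiplicity of $f$ there.*

*Proof:* By taking direct sums over the factors, we may assume that $f$ is irreducible. The case $r=1$ is trivial, so let $r\ge2$. Choose homogeneous coordinates $x_0,x_1,x_2$ such that $(0:0:1)$ is not on the projective curve. Let $X$ be the normalization of the curve, of genus $g$. Let $H$ be the pullback of $\mathcal O(1)$ to $X$, which has degree $r$.

A general line bundle $L_0$ of degree $g-1$ on $X$ has $H^0(L_0)=H^1(L_0)=0$. Twisting by an effective divisor preserves the vanishing of $H^1$. By Riemann–Roch, $L=L_0\otimes H$ has an $r$-dimensional space of sections. Let $\boldsymbol\sigma$ be a row vector listing a basis.

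Since $x_0$ and $x_1$ have no common zero on $X$, the sequence
$$0\to L_0\to L\oplus L\xrightarrow{(x_0,x_1)}L\otimes H\to0$$
is exact. Hence $H^0(L)^2\to H^0(L\otimes H)$ is bijective, and there are constant matrices with $x_2\boldsymbol\sigma=\boldsymbol\sigma(x_0\mathbf B_0+x_1\mathbf B_1)$. Put
$$\mathbf M=x_2\mathbf I-x_0\mathbf B_0-x_1\mathbf B_1 .$$
Then $\boldsymbol\sigma\mathbf M=\mathbf 0$ on $X$. Thus $\det\mathbf M$ is a nonzero form of degree $r$ that vanishes on the curve, so it is the equation of the curve.

Let $p$ be a point of multiplicity $\mu\ge1$. Choose a basis $\ell_0,\ell_1,\ell_2$ of linear forms with values $1,0,0$ at $p$. Let $\Delta$ be the greatest common divisor of the divisors of $\ell_1$ and $\ell_2$ on $X$. Its degree is the intersection number at $p$ of the curve with a general line through $p$, which is $\mu$.

The bundle $L(-\Delta)\cong L_0(\operatorname{div}\ell_1-\Delta)$ has $H^1=0$. So the map $\mathbf v\mapsto\boldsymbol\sigma\mathbf v|_\Delta$ from $\mathbb C^r$ to $H^0(L|_\Delta)\cong\mathbb C^\mu$ is onto. On $\Delta$ we have $\mathbf M=\ell_0\mathbf M(p)$, and $\ell_0$ is a unit. The columns of $\mathbf M(p)$ therefore lie in the kernel of this map, and $\operatorname{rank}\mathbf M(p)\le r-\mu$. Returning to the affine coordinates gives the pencil. □

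Fix $\mu$. By (G2), there is a polynomial $f_1$ of degree $r_{n_2}(\mu)$ with multiplicity at least $\mu$ on $\mathcal C_2$ and no zero on $\mathcal C_1$. Choose $f_2$ symmetrically. Lemma 3 supplies pencils that satisfy (2) with $t=\mu$, and Lemma 1 gives
$$b_1=r_{n_2}(\mu),\qquad b_2=r_{n_1}(\mu),\qquad s=b_1+b_2-\mu .$$
As $\mu\to\infty$, the rate pair tends to $(\alpha_{n_2},\alpha_{n_1})/(\alpha_{n_1}+\alpha_{n_2}-1)$. The other vertices of (7) are $(0,0)$, $(1,0)$ and $(0,1)$, so time sharing completes the proof. □

## Appendix C: Proof of Theorem 4

Here $m=1$. Let $f_k=\prod_{i\in\mathcal C_k}(z-z_i)$. Note that $\tau$ is the least integer with $K(\tau+1-n)\ge\tau+1$.

*Converse:* Suppose that $Kb\tau>s(\tau+1)$. Counting coefficients gives a nonzero null vector of degree below $\tau$. Take a nonzero null vector of minimal degree $e<\tau$.

For a rectangular matrix $\mathbf P_0+z\mathbf P_1$, the $e+1$ coefficient vectors of a minimal-degree null vector are linearly independent [17, Ch. XII, §3]. The entries of our null vector therefore span all polynomials of degree at most $e$. By (5), the entries in block $k$ are multiples of $f_k$. Hence $e+1\le K\max(e+1-n,0)$, which contradicts the minimality of $\tau$.

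*Achievability:* We claim that the polynomials $z^jf_k$, for $0\le j\le\tau-n$ and $1\le k\le K$, span all polynomials of degree at most $\tau$. This is true if each $f_k$ is replaced by $z^{\min\{(k-1)(\tau+1-n),\,n\}}$. Spanning is an open condition and is unaffected by scaling the $f_k$. So it holds for some monic polynomials of degree $n$, and by (G1) it holds for ours.

Select a basis from these polynomials, with $b_k$ members taken from cluster $k$. Write the basis as a row vector $\mathbf u(z)=(1,z,\dots,z^\tau)\mathbf G$, where $\mathbf G$ is invertible. Choose the decoder so that $\mathbf P(z)$ has the columns
$$\mathbf G^{-1}(z\mathbf e_j-\mathbf e_{j+1}),\qquad 1\le j\le\tau .$$
For every $z$, these columns span $\{\mathbf v:\mathbf u(z)\mathbf v=0\}$. At a point of $\mathcal C_k$, that space contains the $b_k$ standard basis vectors assigned to cluster $k$. Zero-forcing precoders therefore exist, with $s=\tau$ and $\sum_kb_k=\tau+1$.

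By (G1), the same selection is a basis after any relabeling of the clusters. Concatenating the $K$ cyclic relabelings equalizes the sketch lengths and keeps the rate $1+1/\tau$. □

## Appendix D: Proof of Theorem 5

The channel applies a matrix that is linear in the user's channel vector $\mathbf h$, whereas the user can apply any function of $\mathbf h$. We therefore seek a factorization whose left factor is linear and has few columns. The tool is the classical homotopy identity for the Koszul complex, applied in an unbalanced exterior degree.

**Lemma 4:** *Let $\mathbf F(\mathbf h)$ be a $p\times p'$ matrix of forms of degree $q\ge1$ in $\mathbf h\in\mathbb C^{N_R}$, and let $\lambda>0$ be rational. For some $r\ge1$ there is a factorization $\mathbf I_r\otimes\mathbf F=\mathbf L\mathbf B$, where $\mathbf B$ is a polynomial matrix and $\mathbf L$ is a matrix of linear forms with at most*
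$$r\big((q-1)p/\lambda+\lambda^{q-1}p'\big)$$
*columns.*

*Proof:* We use induction on $q$. For $q=1$, take $\mathbf L=\mathbf F$ and $\mathbf B=\mathbf I$.

For $q>1$, choose integers $M\ge N_R$ and $j\ge1$ with $(M-j)/(j+1)=\lambda$, and put $w=\binom Mj$. Then
$$\binom M{j+1}=\lambda w,\qquad\binom M{j-1}\le\frac w\lambda .$$
Write $\mathbf F=\sum_{a\le N_R}h_a\mathbf F_a$, with each $\mathbf F_a$ of degree $q-1$. On the exterior algebra of $\mathbb C^M$, let $\varepsilon_a$ be the wedge product with $\mathbf e_a$, and let $\iota_a$ be the corresponding contraction. The operator $\varepsilon_c\iota_a+\iota_a\varepsilon_c$ is the identity if $a=c$ and zero otherwise. With $\partial=\sum_ah_a\varepsilon_a$ and $\mathbf G=\sum_a\iota_a\otimes\mathbf F_a$, it follows that on $\bigwedge^j\mathbb C^M\otimes\mathbb C^{p'}$,
$$\mathbf I_w\otimes\mathbf F=(\partial\otimes\mathbf I_p)\,\mathbf G+\mathbf G\,(\partial\otimes\mathbf I_{p'}).\tag{9}$$

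In the first term, the left factor is linear. It acts on exterior degree $j-1$, so it has at most $wp/\lambda$ columns.

In the second term, the left factor acts on exterior degree $j+1$. It is a $wp\times\lambda wp'$ matrix of forms of degree $q-1$. By induction, some number $r'$ of copies of it factor through a linear matrix with at most $r'w\big((q-2)p/\lambda+\lambda^{q-1}p'\big)$ columns.

Take $r'$ copies of (9), place the two linear left factors side by side, and stack the right factors. This proves the lemma with $r=r'w$. □

Let $\mathbf h_i=(1,\mathbf z_i^T)^T$. The space of forms of degree $q$ has dimension at least $N$. By (G1), there are forms $f_k$ of degree $q$ with $f_k(\mathbf h_i)=1$ for $i\in\mathcal C_k$ and $f_k(\mathbf h_i)=0$ otherwise.

Apply Lemma 4 to $\mathbf F=(f_1,\dots,f_K)^T$. Let $b=r$, and let $s$ be the number of columns of $\mathbf L$. Since $\mathbf L$ is linear, $\mathbf L(\mathbf h)=\mathbf U^H(\mathbf I_s\otimes\mathbf h)$ for a constant matrix $\mathbf U$. With $\mathbf V_i=\mathbf B(\mathbf h_i)$, we get
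$$\mathbf U^H(\mathbf I_s\otimes\mathbf h_i)\mathbf V_i=\mathbf I_b\otimes\mathbf e_k\qquad(i\in\mathcal C_k).$$
This is $\mathbf A_k$ up to a fixed permutation of the rows, so the scheme is zero-forcing. Moreover,
$$\frac sb\le\frac{(q-1)K}\lambda+\lambda^{q-1},$$
and the right side tends to $qK^{1-1/q}$ as $\lambda\to K^{1/q}$. Hence $R^*\ge K^{1/q}/q$.

Finally, $\binom{N_R-1+q}{q}\ge N_R^q/q!\ge N$ whenever $N_R\ge qN^{1/q}$. □

## References

[1] H. U. Sami and B. Güler, "Over-the-air clustered federated learning," *IEEE Trans. Wireless Commun.*, 2024, doi:10.1109/TWC.2023.3345730.

[2] Q. Lan, H. S. Kang, and K. Huang, "Simultaneous signal-and-interference alignment for two-cell over-the-air computation," arXiv:2001.03309, 2020.

[3] L. Sempéré, Y. Bi, Y. Wu, P. Gu, and S. Boumerdassi, "Interference alignment for multi-cluster over-the-air computation," arXiv:2510.04745, 2025.

[4] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," arXiv:2606.06770, 2026.

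[5] H. Weingarten, S. Shamai, and G. Kramer, "On the compound MIMO broadcast channel," in *Proc. Inf. Theory Appl. Workshop*, 2007.

[6] T. Gou, S. A. Jafar, and C. Wang, "On the degrees of freedom of finite state compound wireless networks: Settling a conjecture by Weingarten et al.," arXiv:0909.4177, 2009.

[7] M. A. Maddah-Ali, "On the degrees of freedom of the compound MIMO broadcast channels with finite states," arXiv:0909.5006, 2009.

[8] H. Joudeh and B. Clerckx, "Rate-splitting for max-min fair multigroup multicast beamforming in overloaded systems," arXiv:1707.00304, 2017.

[9] L. N. Childs, "Linearizing of n-ic forms and generalized Clifford algebras," *Linear Multilinear Algebra*, vol. 5, 1978.

[10] J. Herzog, B. Ulrich, and J. Backelin, "Linear maximal Cohen–Macaulay modules over strict complete intersections," *J. Pure Appl. Algebra*, vol. 71, 1991.

[11] D. Kerner and V. Vinnikov, "Determinantal representations of singular hypersurfaces in $\mathbb P^n$," *Adv. Math.*, vol. 231, 2012, arXiv:0906.3012.

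[12] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[13] M. Razaviyayn, G. Lyubeznik, and Z.-Q. Luo, "On the degrees of freedom achievable through interference alignment in a MIMO interference channel," arXiv:1104.0992, 2011.

[14] M. Nagata, "On the 14-th problem of Hilbert," *Amer. J. Math.*, vol. 81, 1959.

[15] OpenAI, "Nagata's conjecture for plane curves," preprint, Sep. 2026, github.com/openai/math.

[16] M. Nagata, "On rational surfaces, II," *Mem. Coll. Sci. Univ. Kyoto Ser. A Math.*, vol. 33, 1960.

[17] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959.
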